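# Routing Games with Few Coalitions: Exact, Doubly Exponential and Exponential Convergence of Atomic to Nonatomic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonatomic routing game becomes an atomic splittable game when its players are partitioned into $N$ coalitions. We ask how close the Nash equilibria can be brought to the Wardrop profile, in $L^1$, by the choice of the partition. Costs are smooth, convex and strongly increasing, and feasible sets are polytopes with a common constraint matrix. For linear utilities whose coefficients satisfy density bounds, exactly three behaviours occur: the best error vanishes for some finite $N$, or decays doubly exponentially, or decays exponentially. One integer, defined through the dominated vertices of the polytopes, decides between them. With fixed demands, series-parallel networks are in the first case, while on the Braess network, under an explicit condition on the slopes, the logarithm of the error is of order $-\varphi^N$, with $\varphi$ the golden ratio. For smooth strongly concave utilities, we characterize the games in which some sequence of partitions beats the rate $1/N$.

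## 1 Introduction

**Motivation.** Jacquot and Wan [12] approximate a routing game with a continuum of heterogeneous players by cutting the continuum into classes and replacing each class by an atomic player. Their bound on the squared error contains the measure of the largest class, so with $N$ classes it guarantees at best an error of order $N^{-1/2}$. They also observe that their meshgrid construction may require a very large number of players.

We take the partition itself as the unknown: *how few atomic players are enough, if the classes are well chosen?* The question would be empty if the data of the atomic players could be set freely. We therefore require each atomic player to be the exact aggregate of her class: she routes the load of its members and bears their total cost. The remaining error is then due to market power alone.

For instance, suppose that links are time slots and costs are marginal production costs. The Wardrop equilibrium (WE) is then the competitive allocation. We are asking how many strategic aggregators are needed to sustain it as a Nash equilibrium (NE), when a regulator assigns the consumers.

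**Main results.** We work with smooth, convex, strongly increasing costs and with feasible sets $\{x: Ax\le b_\theta\}$, as in the meshgrid construction of [12]. Let $\varepsilon_N$ be the best $L^1$ distance between NE and WE profiles that $N$ coalitions can guarantee.

Theorem 3 concerns linear utilities with dispersed coefficients (Asm. 3). Call a vertex of a feasible set *dominated* if some feasible move away from it raises, to first order, the network cost of no feasible strategy. Let $\kappa$ be the least dimension of a face in which such a move exists.

| index | best error $\varepsilon_N$ | coalitions needed for accuracy $\varepsilon$ |
|---|---|---|
| $\kappa=\infty$ | zero for large $N$ | bounded |
| $2\le\kappa<\infty$ | doubly exponentially small | $\asymp\log\log(1/\varepsilon)$ |
| $\kappa=1$ | exponentially small | $\asymp\log(1/\varepsilon)$ |

In the middle case, $\log(1/\varepsilon_N)=O(\varphi_\kappa^N)$, where $\varphi_\kappa$ is the growth rate of the $\kappa$-step Fibonacci sequence. For every $\kappa$, some games attain this bound.

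Series-parallel networks with fixed demands have $\kappa=\infty$, acyclic networks with fixed demands have $\kappa\ge2$, and optional demand gives $\kappa=1$ (Corollary 8).

For smooth strongly concave utilities, Theorem 9 gives a necessary and sufficient condition for $\varepsilon_N=o(1/N)$, and shows that $\varepsilon_N\asymp1/N$ otherwise. Finally, the numerical instance of [12], approximated there with up to 100 players, is reproduced exactly by two coalitions.

Our partitions depend on the WE and mix dissimilar players. They are not approximating sequences in the sense of [12], and they do not give an algorithm for computing the WE.

**Related work.** Haurie and Marcotte [9] proved that NE converge to the WE when players split into equal parts, and Wan [18] allowed coalitions of unequal sizes. Quantitative versions appear in [12, 13, 14, 15], and unsplittable players are treated in [4]. The bounds in these works are polynomial in the size of the players. Cont and Hu [5] optimize a partition of the population, with the different aim of building a multi-population mean-field approximation. The effect of coalitions on the social cost is studied in [3, 10, 18].

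Closest to our question, Battifarano and Qian [1] ask how large one fleet can be without changing the user equilibrium, the other users remaining nonatomic. Here every player must join a coalition. The idea that market power depends on who holds the marginal units is familiar from work on divestments [8]. We know of no earlier result on the optimal rate over all partitions of a heterogeneous continuum.

**Structure.** Sec. 2 defines the games and proves a stability estimate. Sec. 3 contains the two theorems and the applications to networks. Sec. 4 treats the numerical instance.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mu$ for the Lebesgue measure on $\Theta=[0,1]$, $x(U)=\int_Ux_\theta\,d\theta$ and $\|x\|_1=\int_\Theta|x_\theta|\,d\theta$. The dual of a cone $C$ is $C^*=\{y:\langle y,f\rangle\ge0\ \forall f\in C\}$. Sets of players are measurable, and null sets are ignored. Constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend on the nonatomic game only.

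## 2 Nonatomic Players and Their Coalitions

### 2.1 The Nonatomic Game

**Definition 1. Nonatomic Routing Game** [12]. There are $T$ links with cost functions $c=(c_t)_{t\le T}$. Each player $\theta\in\Theta$ has a feasible set $\mathcal X_\theta\subset\mathbb R_+^T$ and a utility $u_\theta$. A *profile* is a measurable selection $x_\theta\in\mathcal X_\theta$, with aggregate load $X=x(\Theta)$. A *best reply* of $\theta$ to a price vector $p$ is a minimizer of $\langle p,\cdot\rangle-u_\theta$ on $\mathcal X_\theta$. A WE is a profile $x^*$ in which almost every player best replies to $c(X^*)$.

Two assumptions hold throughout.

**Assumption 1. Costs.** Each $c_t$ is convex and differentiable on $[0,M]$, with $c_t'\ge c_0>0$ and $c_t'$ $\Lambda$-Lipschitz.

**Assumption 2. Players.** We have $\mathcal X_\theta=\{x:Ax\le b_\theta\}$ for a fixed matrix $A$ and a measurable map $b$. These sets are nonempty and contained in $\{x\in\mathbb R_+^T:|x|\le M\}$. The utility $u_\theta(x)$ is measurable in $\theta$, concave and differentiable in $x$, and $\theta\mapsto\max_{\mathcal X_\theta}|u_\theta|$ is integrable.

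The WE are the minimizers of the convex potential [2]
$$\Phi(x)=\sum_t\int_0^{X_t}c_t-\int_\Theta u_\theta(x_\theta)\,d\theta .$$
They exist by weak compactness in $L^2$, and they share the same $X^*$. Put
$$p^*=c(X^*),\qquad s_t=c_t'(X_t^*),\qquad S=\operatorname{diag}(s_t).$$

We study two families of utilities. In both, the WE is unique.

**Assumption 3. Dispersed linear utilities.** We have $u_\theta(x)=\langle a_\theta,x\rangle$. There are constants $\bar g,\underline g,\rho>0$ such that, conditionally on $b_\theta$, the vector $a_\theta$ has a density which is at most $\bar g(1+|a|)^{-T-2}$ everywhere, and at least $\underline g$ for $|a-p^*|\le\rho$.

This covers preferences independent of $b_\theta$ that are uniform on a large ball, nondegenerate Gaussian, or i.i.d. Gumbel.

**Assumption 4. Smooth strongly concave utilities.** There are $\alpha,L>0$ such that each $u_\theta$ is $\alpha$-strongly concave and has an $L$-Lipschitz gradient.

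### 2.2 The Atomic Game of a Partition

**Definition 2. Coalition Game.** Let $(\Theta_i)_{i\le N}$ be a partition of $\Theta$, possibly with empty classes. Atomic player $i$ chooses $(x_\theta)_{\theta\in\Theta_i}$ and minimizes
$$\langle c(X),x(\Theta_i)\rangle-\int_{\Theta_i}u_\theta(x_\theta)\,d\theta .$$

This is an atomic splittable game in which player $i$ has feasible set $\int_{\Theta_i}\mathcal X_\theta\,d\theta$, and values a load at the largest total utility that her members can draw from it.

**Proposition 1. Nash Equilibria.** *Every coalition game has an NE. A profile $\hat x$ is an NE if and only if, for each $i$, almost every $\theta\in\Theta_i$ best replies to*
$$\pi_i=c(\hat X)+\hat S\,\hat x(\Theta_i),\qquad\text{where }\hat S=\operatorname{diag}\big(c_t'(\hat X_t)\big).$$

*Proof.* For a large constant $w_0$, the pairs $(x(\Theta_i),w)$ with $-w_0\le w\le\int_{\Theta_i}u_\theta(x_\theta)\,d\theta$ form a convex compact subset of $\mathbb R^{T+1}$. The cost $\langle c(X),x(\Theta_i)\rangle-w$ is continuous, and convex in the pair of player $i$. Rosen's theorem [17] gives an equilibrium of this finite-dimensional game, hence an NE.

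The network cost of $i$ is convex in $x(\Theta_i)$, with gradient $\pi_i$ at $\hat x$. So $i$ best replies exactly when she minimizes $\int_{\Theta_i}(\langle\pi_i,x_\theta\rangle-u_\theta(x_\theta))\,d\theta$, and this minimization is pointwise. ∎

**Definition 3. Best Error.** With infima over partitions into $N$ classes, and $\hat x$ ranging over the NE of the partition, let
$$\varepsilon_N=\inf\ \sup_{\hat x}\|\hat x-x^*\|_1,\qquad \underline\varepsilon_N=\inf\ \inf_{\hat x}\|\hat x-x^*\|_1 .$$

Both sequences are nonincreasing. We bound $\varepsilon_N$ from above and $\underline\varepsilon_N$ from below, so our results do not depend on which NE is played.

### 2.3 Stable Classes

Let $C_\theta$ be the tangent cone of $\mathcal X_\theta$ at $x_\theta^*$, and let $y_\theta=p^*-\nabla u_\theta(x^*_\theta)\in C_\theta^*$. A tangent cone is determined by a set of rows of $A$, so only finitely many occur.

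**Definition 4. Surcharge and Stability.** The *surcharge* of $U\subset\Theta$ is $q(U)=Sx^*(U)$. Player $\theta$ *tolerates* a vector $q$ if $x^*_\theta$ is a best reply to $p^*+q$, that is, if $y_\theta+q\in C_\theta^*$. The set $U$ is *stable* if its members tolerate $q(U)$.

With $B=M\max_ts_t$, we have $|q(U)|\le B\mu(U)$. By Prop. 1, $x^*$ is an NE exactly when all classes are stable.

Given an NE $\hat x$, write $\Delta=\hat x-x^*$ and $q_i=q(\Theta_i)$. Then
$$\pi_i-p^*-q_i=c(\hat X)-c(X^*)+\hat S\Delta(\Theta_i)+(\hat S-S)x^*(\Theta_i),\tag{1}$$
and therefore
$$|\pi_i-p^*-q_i|\lesssim|\Delta(\Theta)|+|\Delta(\Theta_i)|\le2\|\Delta\|_1.\tag{2}$$

Let $\mu_0=\min\{1,(c_0/\Lambda M)^2\}$, with $\mu_0=1$ if $\Lambda=0$. The next lemma adapts the monotonicity argument of [12, 15] so that only the players who do not tolerate their surcharge contribute to the error.

**Lemma 2.** *Let the utilities be $\alpha$-strongly concave, with $\alpha\ge0$. Suppose that all classes have measure at most $\mu_0$, and that each player outside a set $R$ tolerates the surcharge of her class. Then every NE satisfies*
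$$\alpha\int_\Theta|\Delta_\theta|^2d\theta+\frac{c_0}2\Big(|\Delta(\Theta)|^2+\sum_i|\Delta(\Theta_i)|^2\Big)\le\sum_i|q_i|\int_{R\cap\Theta_i}|\Delta_\theta|\,d\theta .$$

*Proof.* For $\theta\in\Theta_i\setminus R$, add the optimality conditions of $\hat x_\theta$ at price $\pi_i$ and of $x^*_\theta$ at price $p^*+q_i$. This gives
$$\alpha|\Delta_\theta|^2+\langle\pi_i-p^*-q_i,\Delta_\theta\rangle\le0 .$$
For $\theta\in\Theta_i\cap R$, use the price $p^*$ instead. The same expression is then at most $|q_i||\Delta_\theta|$.

Integrate over $\Theta$. By (1),
$$\sum_i\langle\pi_i-p^*-q_i,\Delta(\Theta_i)\rangle\ge c_0|\Delta(\Theta)|^2+c_0\sum_i|\Delta(\Theta_i)|^2-\Lambda M|\Delta(\Theta)|\sum_i\mu(\Theta_i)|\Delta(\Theta_i)| .$$
Since $\sum_i\mu(\Theta_i)^2\le\mu_0$, the subtracted term is at most $c_0|\Delta(\Theta)|(\sum_i|\Delta(\Theta_i)|^2)^{1/2}$. This is at most half the sum of the two other terms. ∎

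We will use **Lyapunov's theorem** in the form of [7]. If $F:\Theta\to\mathbb R^n$ is integrable, then $\{\int_UF:U\subset\Theta\}$ is convex and compact. Moreover, for finitely many measurable $h_j\ge0$ with $\sum_jh_j=1$, there is a partition $(U_j)$ of $\Theta$ with $\int_{U_j}F=\int h_jF$ for all $j$.

## 3 Optimal Partitions

### 3.1 Players with Linear Utilities: Three Regimes

Asm. 3 is in force in Secs. 3.1–3.4, so $y_\theta=p^*-a_\theta$. We use three consequences of it.

- **(D1)** For each fixed price vector, almost every player has a unique best reply, which is a vertex. Indeed, the edges of the sets $\mathcal X_\theta$ have finitely many directions.
- **(D2)** The orthogonal projection of $y_\theta$ on any nonzero subspace has a bounded density.
- **(D3)** For Borel sets $\mathcal B$ and $Y\subset\{|y|\le\rho\}$, we have $\mu\{b_\theta\in\mathcal B,\ y_\theta\in Y\}\ge\underline g\,\mu\{b_\theta\in\mathcal B\}\operatorname{vol}(Y)$.

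Let $\mathcal C$ be the finite family of cones that are the tangent cone of $\mathcal X_\theta$ at a vertex for a non-null set of players. These cones are pointed. For $C\in\mathcal C$, let $\mathcal E(C)$ be the set of unit generators of its extreme rays.

**Definition 5. Relief Directions and Index.** The cone of *relief directions* is
$$\mathcal D=\{e\in\mathbb R^T:\ \langle Sz,e\rangle\le0\text{ for all }z\in\mathcal X_\theta,\text{ for almost all }\theta\}.$$
A vertex $v$ of $\mathcal X_\theta$ is *dominated* by $w\in\mathcal X_\theta\setminus\{v\}$ if $w-v\in\mathcal D$. The *index* $\kappa$ is the least dimension of a face of a cone in $\mathcal C$ that contains a nonzero relief direction. If there is no such face, $\kappa=\infty$.

Here $\langle Sz,e\rangle$ is the first-order change in the network cost of strategy $z$ when the aggregate load moves along $e$. By separability, the exceptional null set can be taken independent of $e\in\mathcal D$.

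For $k\ge2$, let $\varphi_k\in(1,2)$ be the positive root of $\lambda^k=\lambda^{k-1}+\dots+\lambda+1$. In particular $\varphi_2=(1+\sqrt5)/2$.

**Theorem 3.** *Under Asms. 1–3, there are constants $K>0$ and $\lambda>1$ such that the following holds for all large $N$.*

1. *If $\kappa=\infty$, some partition into $N$ classes has $x^*$ as its unique NE.*
2. *If $2\le\kappa<\infty$, then $\exp(-K\varphi_\kappa^N)\le\underline\varepsilon_N\le\varepsilon_N\le\exp(-\lambda^N)$.*
3. *If $\kappa=1$, then $e^{-KN}\le\underline\varepsilon_N\le\varepsilon_N\le e^{-N/K}$.*
4. *In case 2, suppose that only one cone of $\mathcal C$ contains a nonzero relief direction, and that this cone has exactly $\kappa$ extreme rays. Then $\varepsilon_N\le\exp(-\varphi_\kappa^N/K)$.*

In case 4, the least number of coalitions achieving accuracy $\varepsilon$ is thus known up to an additive constant:
$$\frac{\log\log(1/\varepsilon)}{\log\varphi_\kappa}+O(1).$$

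The idea of the proof is as follows. A nearly indifferent player can be protected by teammates whose load makes her alternatives more expensive for the coalition. This fails when a combination of those alternatives is a relief direction. In case 4, the players not yet placed in a stable class fill a small box in $\kappa$ of the coordinates of $y_\theta$. Each new coalition replaces the longest side of that box by a multiple of its volume, which produces the Fibonacci recursion.

### 3.2 Construction of the Partitions

The *margin* of player $\theta$ is
$$\gamma_\theta=\min_{f\in\mathcal E(C_\theta)}\langle y_\theta,f\rangle ,$$
with $\min\emptyset=\infty$. It is positive almost everywhere, and $\theta$ tolerates every $q$ with $|q|\le\gamma_\theta$. Call a set $J\subset\mathcal E(C)$, with $C\in\mathcal C$, *safe* if $\operatorname{conv}J\cap\mathcal D=\emptyset$.

The first lemma provides the teammates. It rests on the minimax argument that links undominated strategies to best replies, as in [16].

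**Lemma 4.** *There are $\eta,\gamma>0$ and, for each safe $J$, a set $W_J\subset\{\gamma_\theta\ge\gamma\}$ such that $\langle q(W_J),f\rangle\ge\eta$ for all $f\in J$.*

*Proof.* Let $f\notin\mathcal D$. A non-null set of players then has a vertex $v$ with $\langle Sv,f\rangle>0$. Since $A$ has finitely many sets of rows, we can find an invertible row submatrix $A_I$, a cone $C$ and a set $\mathcal B$ with $\mu\{b_\theta\in\mathcal B\}>0$ such that, for $b\in\mathcal B$, the point $v(b)=A_I^{-1}b_I$ is such a vertex and has tangent cone $C$.

As $C$ is pointed, $C^*$ has nonempty interior. By (D3), a non-null set of players with $b_\theta\in\mathcal B$ has $x^*_\theta=v(b_\theta)$. Hence
$$\max_{W\subset\Theta}\langle q(W),f\rangle=\int_\Theta\langle Sx_\theta^*,f\rangle_+\,d\theta>0 .$$

Let $J$ be safe and nonempty. This continuous function of $f$ has a positive minimum on $\operatorname{conv}J$. The range of $q$ is convex and compact, so the minimax theorem gives one set $W$ with $\langle q(W),f\rangle>0$ for all $f\in J$. These inequalities persist for $W\cap\{\gamma_\theta\ge\gamma\}$ when $\gamma$ is small. We conclude because there are finitely many safe sets, taking $W_\emptyset=\emptyset$. ∎

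Keep $\eta$ and the sets $W_J$ fixed, and put $K_0=B/\eta$ and $K_1=B(1+K_0)$. Decrease $\gamma$ so that $\gamma\le B\mu_0$ and so that
$$\Theta^0=\{\gamma_\theta<\gamma\}\quad\text{satisfies}\quad K_0\,\mu(\Theta^0)\le1 .$$
Call $U\subset\Theta^0$ *admissible* if there is a safe $J$ such that
$$K_1\mu(U)\le\gamma\qquad\text{and}\qquad K_1\mu(U)\le\langle y_\theta,f\rangle\quad\text{for all }\theta\in U,\ f\in\mathcal E(C_\theta)\setminus J.\tag{3}$$

**Lemma 5.** *Suppose that $\Theta^0$ is the disjoint union of $n$ admissible sets and of a set $R$ with $\mu(R)\le\mu_0$. Then there is a partition into $N=n+\lceil B/\gamma\rceil+1$ classes all of whose NE satisfy $\|\hat x-x^*\|_1\lesssim N\mu(R)$.*

*Proof.* Let $U_j$ be the admissible sets and $J_j$ the corresponding safe sets. The numbers $t_j=K_0\mu(U_j)$ have sum at most 1. Apply Lyapunov's theorem to $(\mathbf 1_{W_J},\mathbf 1_{W_J}x^*)_J$ with the constant weights $t_j$ and $1-\sum_jt_j$, and intersect the $j$-th set with $W_{J_j}$. We obtain disjoint sets $V_j\subset W_{J_j}$ with
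$$q(V_j)=t_j\,q(W_{J_j}),\qquad\mu(V_j)\le t_j .$$

The class $U_j\cup V_j$ has measure at most $(1+K_0)\mu(U_j)\le\gamma/B\le\mu_0$. Its surcharge $q$ satisfies $|q|\le K_1\mu(U_j)\le\gamma$, so the members of $V_j$ tolerate it. For $f\in J_j$,
$$\langle q,f\rangle\ge t_j\eta-B\mu(U_j)=0 .$$
For $\theta\in U_j$ and $f\in\mathcal E(C_\theta)\setminus J_j$, (3) gives $\langle y_\theta+q,f\rangle\ge0$. Hence $U_j\cup V_j$ is stable.

Cut the unused part of $\Theta\setminus\Theta^0$ into $\lceil B/\gamma\rceil$ classes of measure at most $\gamma/B$. They are stable as well. The last class is $R$.

For any NE, the right-hand side in Lemma 2 is at most $2MB\mu(R)^2$. By (2), $|\pi_i-p^*-q_i|\le\delta$ for all $i$, with $\delta\lesssim\mu(R)$. A member of a stable class $\Theta_i$ therefore plays $x^*_\theta$, unless $0\le\langle y_\theta+q_i,f\rangle\le\delta$ for some $f\in\mathcal E(C_\theta)$. By (D2), these exceptions have measure $O(\delta)$ for each $i$. The players of $R$ contribute at most $2M\mu(R)$ to the error. ∎

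To find admissible sets, define
$$\sigma_\theta=\min\Big\{\max_{f\in J}\langle y_\theta,f\rangle:\ J\subset\mathcal E(C_\theta)\text{ not safe}\Big\}\ \ge\gamma_\theta .$$
The set $J_\theta=\{f\in\mathcal E(C_\theta):\langle y_\theta,f\rangle<\sigma_\theta\}$ is safe, by the definition of $\sigma_\theta$. Let $H$ be the number of safe sets. Sorting players by $J_\theta$, and cutting into pieces of measure at most $r/K_1$, gives:

**(A)** If $0<r\le\gamma$ and $\sigma_\theta\ge r$ on $U\subset\Theta^0$, then $U$ is a disjoint union of at most $H\lceil K_1\mu(U)/r\rceil$ admissible sets.

**Lemma 6.** *If $\kappa=\infty$, then $\sigma_\theta=\infty$. Otherwise there is a constant $K_2$ with $\mu\{\sigma_\theta\le r\}\le K_2r^\kappa$ for $0<r\le1$.*

*Proof.* Let $J\subset\mathcal E(C)$ be a set that is not safe. The vector $\bar f=\sum_{f\in J}f$ lies in the relative interior of a face $C'$ of $C$. This face contains $\operatorname{conv}J$, and $0\notin\operatorname{conv}J$ because $C$ is pointed. So $C'$ contains a nonzero relief direction, and $\kappa\le\dim C'$. This proves the first claim.

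Choose $\beta>0$ such that $\bar f-\beta z\in C$ for every unit vector $z\in\operatorname{span}C'$. If $y\in C^*$ and $\max_{f\in J}\langle y,f\rangle\le r$, then the projection of $y$ on $\operatorname{span}C'$ has norm at most $|J|r/\beta$. By (D2), the players whose $y_\theta$ has this property have measure $O(r^{\dim C'})$. Sum over the pairs $(C,J)$. ∎

*Proof of Theorem 3, upper bounds.* If $\kappa=\infty$, apply (A) to $U=\Theta^0$ with $r=\gamma$, and then Lemma 5 with $R=\emptyset$. This proves 1.

Let $\kappa<\infty$. Fix $0<r_0<\min\{\gamma,1/2,\mu_0/K_2\}$, and put
$$r_{n+1}=r_n^\kappa/2,\qquad R_n=\{\sigma_\theta\le r_n\}\subset\Theta^0 .$$
By (A), $\Theta^0\setminus R_0$ is a union of boundedly many admissible sets. By (A) and Lemma 6, each $R_n\setminus R_{n+1}$ is a union of at most $H\lceil2K_1K_2\rceil$ of them. Lemma 5 with $R=R_n$ gives $O(n+1)$ classes and an error $O((n+1)r_n)$. Since $r_n\le2^{-n}$ and $r_n\le2^{-\kappa^n}$, the upper bounds in 2 and 3 follow.

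In case 4, let $C$ be the distinguished cone and $\mathcal E(C)=\{f_1,\dots,f_\kappa\}$. These vectors are independent, since $\dim C\ge\kappa$. Proper subsets of $\mathcal E(C)$ generate proper faces, so $\mathcal E(C)$ is the only set that is not safe. Extend $(f_j)$ periodically. For a new sequence $(r_j)_{j\ge1}$ and for $n\ge\kappa$, put
$$R_n=\{\theta:\ C_\theta=C,\ \langle y_\theta,f_j\rangle\le r_j\text{ for }1\le j\le n\}.$$
By (D2), there is a constant $K_3\ge1$, independent of the sequence, with $K_1\mu(R_n)\le K_3\,r_n\cdots r_{n-\kappa+1}$. Take
$$r_1=\dots=r_\kappa=r,\qquad r_{n+1}=K_3\,r_n\cdots r_{n-\kappa+1},$$
where $0<r\le r_0$ and $K_3^{1/(\kappa-1)}r<1$.

The numbers $z_n=-\log(K_3^{1/(\kappa-1)}r_n)$ are positive and satisfy $z_{n+1}=z_n+\dots+z_{n-\kappa+1}$. So $(r_n)$ is nonincreasing and $z_n\gtrsim\varphi_\kappa^n$.

Each difference $R_n\setminus R_{n+1}$ is now a single admissible set, with $J=\mathcal E(C)\setminus\{f_{n+1}\}$. Since $R_\kappa=\{\sigma_\theta\le r\}$, (A) covers $\Theta^0\setminus R_\kappa$ with boundedly many more. Lemma 5 gives $n+O(1)$ classes and an error $O(nr_{n+1})$, which proves 4. ∎

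### 3.3 No Partition Does Better

The lower bounds rest on a volume estimate, valid for cones that need not be simplicial.

**Lemma 7.** *Let $C\subset\mathbb R^T$ be a pointed polyhedral cone, and let $e\ne0$ lie in a $k$-dimensional face of $C$. There is a constant $\omega>0$ with the following property. Let $n\ge k$ and $1\ge m_1\ge\dots\ge m_n>0$, and let $q_1,\dots,q_n\in\mathbb R^T$ satisfy $\langle q_i,e\rangle\le-m_i$. Then*
$$Y=\{y\in C^*:\ |y|\le\rho,\ \ y+q_i\notin C^*\text{ for all }i\le n\}$$
*has volume at least $\omega\,m_n m_{n-1}\cdots m_{n-k+1}$.*

*Proof.* Let $Q$ be a compact section of $C$ by an affine hyperplane through $e$ that meets every ray of $C$. We construct faces $C_k\supset\dots\supset C_1$ of $C$, with $\dim C_j=j$, and points $f_j\in Q\cap C_j$ such that
$$\langle q_i,f_j\rangle\le-m_i\quad\text{for }n-j<i\le n.\tag{4}$$

Start with the given face and $f_k=e$. Suppose that $C_j$ and $f_j$ are built, with $j\ge2$. The polytope $Q\cap C_j$ has dimension $j-1$. In its direction space, the $j-1$ inequalities $\langle q_i,d\rangle\le0$, for $n-j+1<i\le n$, have a nonzero solution $d$: these linear forms either are independent or have a common nonzero zero. Move from $f_j$ along $d$ as far as possible within $Q\cap C_j$. The endpoint $f_{j-1}$ lies in a facet $C_{j-1}$ of $C_j$ and satisfies (4).

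Complete these faces to a full flag $\{0\}=C_0\subset C_1\subset\dots\subset C_D=C$, where $D=\dim C$. For $j\le D$, choose a unit vector $\nu_j\in C^*$ with $C\cap\nu_j^\perp=C_{j-1}$. Let $\nu_{D+1},\dots,\nu_T$ be an orthonormal basis of $C^\perp$. Pairing $\nu_1,\dots,\nu_D$ with points of the sets $C_j\setminus C_{j-1}$ gives an invertible triangular matrix, so $(\nu_j)_{j\le T}$ is a basis. We fix one such basis for each of the finitely many flags.

Let $\beta>0$ satisfy $T\beta\le\rho$ and $k\beta\max_{f\in Q}|f|<1$. Consider the points $y=\sum_jt_j\nu_j$ with
$$0\le t_j\le\beta m_{n-j+1}\quad(j\le k),\qquad0\le t_j\le\beta\quad(j>k).$$
They lie in $C^*$, have norm at most $\rho$, and fill a parallelepiped of the required volume.

For $j\le k$, the vectors $\nu_l$ with $l>j$ vanish on $C_j$. Hence
$$\langle y,f_j\rangle=\sum_{l\le j}t_l\langle\nu_l,f_j\rangle<m_{n-j+1}.$$
By (4), $\langle y+q_{n-j+1},f_j\rangle<0$. For $i\le n-k$, we have $\langle y+q_i,e\rangle<m_{n-k+1}-m_i\le0$. Thus $y\in Y$. ∎

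*Proof of Theorem 3, lower bounds.* Choose $C\in\mathcal C$ and a nonzero $e\in\mathcal D$ lying in a $\kappa$-dimensional face of $C$. There are an invertible row submatrix $A_I$, a number $\zeta>0$ and a set $\mathcal B$ with $\mu\{b_\theta\in\mathcal B\}>0$ such that, for every $b\in\mathcal B$:

- $v(b)=A_I^{-1}b_I$ is a vertex of $\{Ax\le b\}$ with tangent cone $C$;
- $v(b)+\zeta e$ is feasible;
- every other vertex is at distance at least $\zeta$ from $v(b)$.

Let $Z=\{b_\theta\in\mathcal B,\ y_\theta\in C^*\}$. Then $\mu(Z)>0$ by (D3), and $x_\theta^*=v(b_\theta)$ on $Z$.

Since $e\in\mathcal D$, almost all players satisfy $\langle Sx^*_\theta,e\rangle\le0$. Those in $Z$ also satisfy $\langle S(x_\theta^*+\zeta e),e\rangle\le0$. So for every $U\subset\Theta$,
$$\langle q(U),e\rangle\le-\zeta c_0|e|^2\,\mu(U\cap Z).\tag{5}$$

Take any partition into $N$ classes and any NE, and let $\varepsilon=\|\hat x-x^*\|_1$. Number the classes so that $m_i=\mu(\Theta_i\cap Z)$ is nonincreasing, and put $\hat q_i=\pi_i-p^*$. By (2) and (5), there are a constant $K_4$ and a fixed positive multiple $e'$ of $e$ such that
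$$m_i>K_4\varepsilon\ \Longrightarrow\ \langle\hat q_i,e'\rangle\le-m_i.\tag{6}$$

For $1\le n\le N+1$, set
$$\tau_n=\varepsilon+\sum_{i\ge n}m_i\ \le2M+1 .$$
For $j\le0$, let $(m_j,\hat q_j,\tau_j)=(m_1,\hat q_1,\tau_1)$. We claim that
$$\tau_{n+1}\gtrsim\tau_n\tau_{n-1}\cdots\tau_{n-\kappa+1}\qquad(1\le n\le N).\tag{7}$$

If $m_n\le K_4\varepsilon$, then $\tau_n\le(1+K_4)\tau_{n+1}$. If $m_j\le\tau_j/(2\kappa)$ for some $j$ with $\max\{1,n-\kappa+1\}\le j\le n$, then $\tau_{n+1}\ge\tau_j-\kappa m_j\ge\tau_n/2$. In both cases (7) holds, because the $\tau_j$ are bounded.

In the remaining case, (6) applies to all $i\le n$, and $m_j>\tau_j/(2\kappa)$ for $n-\kappa<j\le n$. Apply Lemma 7 to $e'$ and to the vectors $\hat q_j$, $2-\kappa\le j\le n$. By (D3), the players with $b_\theta\in\mathcal B$ and $y_\theta\in Y$ form a subset of $Z$ of measure $\gtrsim\tau_n\cdots\tau_{n-\kappa+1}$.

If such a player belongs to a class $i\le n$, then $y_\theta+\hat q_i\notin C^*$, so $x^*_\theta$ is not a best reply to $\pi_i$. By (D1) she plays another vertex, and $|\Delta_\theta|\ge\zeta$. The measure of this subset is therefore at most $\varepsilon/\zeta+\sum_{i>n}m_i\lesssim\tau_{n+1}$. This proves (7).

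Since $\tau_1\ge\mu(Z)$, all the $\tau_n$ are positive. The numbers $z_n=\max\{0,-\log\tau_n\}$ have bounded initial values and satisfy
$$z_{n+1}\le O(1)+z_n+\dots+z_{n-\kappa+1}.$$
Hence $z_{N+1}\lesssim N$ if $\kappa=1$, and $z_{N+1}\lesssim\varphi_\kappa^N$ if $\kappa\ge2$. As $\tau_{N+1}=\varepsilon$, the theorem follows. ∎

**Remark 1.** The same regimes govern the loss of potential, which is the loss of surplus in the market interpretation. Indeed, an NE with error $\varepsilon$ satisfies $\varepsilon^2\lesssim\Phi(\hat x)-\Phi(x^*)\lesssim\varepsilon$. By convexity and Prop. 1, the difference is at most $-\sum_i\langle\hat S\hat x(\Theta_i),\Delta(\Theta_i)\rangle$. For every $r>0$ it is at least
$$\int\langle y_\theta,\Delta_\theta\rangle\,d\theta\ \ge\int\gamma_\theta|\Delta_\theta|\,d\theta\ \ge\ r\big(\varepsilon-2M\mu\{\gamma_\theta<r\}\big).$$
Since $\mu\{\gamma_\theta<r\}\lesssim r$ by (D2), it suffices to take for $r$ a small multiple of $\varepsilon$.

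### 3.4 The Index of Some Networks

Polytopal feasible sets include network routing. We say that demands are *fixed* on an acyclic directed network if $\mathcal X_\theta$ is the set of flows of value $E_\theta>0$ between the terminals of player $\theta$. The Braess network has arcs $1=OU$, $2=UD$, $3=OV$, $4=VD$ and $5=UV$.

**Corollary 8.** *Under Asms. 1–3:*

1. *With fixed demands between the two terminals of a series-parallel network, and in particular on parallel links, finitely many coalitions reproduce the WE exactly.*
2. *With fixed demands on any acyclic network, $O(\log\log(1/\varepsilon))$ coalitions achieve accuracy $\varepsilon$.*
3. *With fixed demands from $O$ to $D$ on the Braess network, finitely many coalitions reproduce the WE exactly if $s_1s_4<s_2s_3$. Otherwise $\log(1/\varepsilon_N)\asymp\big(\frac{1+\sqrt5}2\big)^N$.*
4. *If $0\in\mathcal X_\theta\ne\{0\}$ for a non-null set of players, then $\log(1/\varepsilon_N)\asymp N$.*

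*Proof.* 1. Let $o$ be the unit electrical flow for the resistances $s_t$. By induction on series and parallel compositions, it is positive on every arc (see [6]). A nonzero difference $e$ of two flows of equal value is a circulation. Since $So$ is a vector of potential differences, $\langle So,e\rangle=0$. For small $h>0$, $o+he$ is a nonnegative unit flow and $\langle S(o+he),e\rangle>0$. So $e\notin\mathcal D$, and $\kappa=\infty$.

2. Distinct vertices $v,w$ of $\mathcal X_\theta$ correspond to distinct paths $P_v,P_w$ with the same terminals. Then $\langle Sw,w-v\rangle=E_\theta^2\sum_{t\in P_w\setminus P_v}s_t>0$. No edge direction is a relief direction, so $\kappa\ge2$.

3. The unit flows form a triangle with vertices $w=\mathbf 1_{\{1,2\}}$, $w'=\mathbf 1_{\{3,4\}}$ and $v=\mathbf 1_{\{1,5,4\}}$. Any nonzero feasible direction $e$ at $w$ has $e_3\ge0$ and $e_4>0$, so $\langle Sw',e\rangle>0$. Thus $w$ is not dominated, and by symmetry neither is $w'$.

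The feasible directions at $v$ are the nonnegative multiples of $e=hw+(1-h)w'-v$, with $h\in[0,1]$. We always have $\langle Sv,e\rangle<0$. The conditions $\langle Sw,e\rangle\le0$ and $\langle Sw',e\rangle\le0$ read
$$h(s_1+s_2)\le s_1,\qquad(1-h)(s_3+s_4)\le s_4 .$$
They are compatible exactly when $s_1s_4\ge s_2s_3$. In that case $\kappa=2$ and case 4 of Theorem 3 applies. Otherwise $\kappa=\infty$.

4. The origin is a vertex of $\mathcal X_\theta\subset\mathbb R^T_+$. If $v$ is an adjacent vertex, then $-v\in\mathcal D$. Hence $\kappa=1$. ∎

**Example 1. Every constant $\varphi_k$ occurs.** Take $T=k+1\ge3$ parallel links with individual capacities, as in Example 1 of [12]:
$$\mathcal X_\theta=\Big\{x\in[0,1]^T:\ \sum_tx_t=k\Big\}.$$
Let the costs be affine with slopes $(1,\dots,1,1-1/k)$. The feasible set is a simplex whose vertex $v^j$ omits link $j$. So $e\in\mathcal D$ exactly when $\sum_{t\ne j}s_te_t\le0$ for every $j$.

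Up to scaling, a nonzero feasible direction at $v^l$ has $e_l=1$, and its other entries are nonpositive with sum $-1$.

- If $l\le k$, pick $j$ with $e_j<0$. Then $\sum_{t\ne j}s_te_t\ge-e_j>0$, so $e\notin\mathcal D$.
- If $l=T$, the conditions reduce to $e_j\ge-1/k$ for all $j\le k$. This forces $e=(-1/k,\dots,-1/k,1)$, which lies in the relative interior of the tangent cone.

Thus $\kappa=k$, case 4 of Theorem 3 applies, and $\log(1/\varepsilon_N)\asymp\varphi_k^N$.

### 3.5 Players with Strongly Concave Utilities: When $1/N$ Can Be Beaten

With strongly concave utilities, a non-null set of players may react to arbitrarily small surcharges. The relevant object is the critical cone $F_\theta=C_\theta\cap y_\theta^\perp$. It is a face of $C_\theta$, so it ranges over a finite family $\mathcal F$.

**Definition 6. Balanced Partition.** A finite partition $(U_j)$ of $\Theta$ is *balanced* if $q(U_j)\in F_\theta^*$ for each $j$ and almost every $\theta\in U_j$.

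**Theorem 9.** *Under Asms. 1, 2 and 4, if a balanced partition exists, then $\varepsilon_N=o(1/N)$. Otherwise $\underline\varepsilon_N\asymp\varepsilon_N\asymp1/N$.*

*Proof.* Suppose that all classes have measure at most $1/n\le\mu_0$. Let $R$ be the set of players who do not tolerate their surcharge. Lemma 2 and the Cauchy–Schwarz inequality give
$$\|\Delta\|_1\le\Big(\int|\Delta_\theta|^2d\theta\Big)^{1/2}\le\frac{B\sqrt{\mu(R)}}{\alpha n}.\tag{8}$$
Classes of equal measure thus give the standard bound $\varepsilon_N\lesssim1/N$ (compare [15]).

Let $(U_j)$ be balanced. By Lyapunov's theorem, cut each $U_j$ into $n$ classes of equal measure, each with surcharge $q(U_j)/n$. Fix $\theta\in U_j$ and a finite set of generators of $C_\theta$. Each generator $f$ either has $\langle y_\theta,f\rangle>0$, or lies in $F_\theta$ and has $\langle q(U_j),f\rangle\ge0$. So $\theta$ tolerates $q(U_j)/n$ for all large $n$. Hence $\mu(R)\to0$, and (8) gives $\varepsilon_N=o(1/N)$.

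It remains to show that $\liminf N\underline\varepsilon_N=0$ implies the existence of a balanced partition. Along a subsequence, take partitions and NE with $N\|\Delta\|_1\to0$.

For $\hat x_\theta$ close enough to $x^*_\theta$, every constraint active at $\hat x_\theta$ is active at $x^*_\theta$, so every $f\in F_\theta$ is a feasible direction at $\hat x_\theta$. This holds outside a set of players whose measure tends to 0. For such a player $\theta\in\Theta_i$ and a unit vector $f\in F_\theta$, optimality and (2) give
$$0\le\langle\pi_i-\nabla u_\theta(\hat x_\theta),f\rangle\le\langle q_i,f\rangle+O(\|\Delta\|_1)+L|\Delta_\theta| .$$
With $d_i=q_i/\mu(\Theta_i)$, it follows that
$$\operatorname{dist}(d_i,F_\theta^*)\lesssim\frac1{N\mu(\Theta_i)}\cdot N\big(\|\Delta\|_1+|\Delta_\theta|\big).$$
As functions of $\theta$, the first factor has integral at most 1 and the second tends to 0 in $L^1$. So the product tends to 0 in measure. Choose $\delta_N\to0$ such that the players with $\operatorname{dist}(d_i,F^*_\theta)>\delta_N$ have measure tending to 0.

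Give each non-null class $i$ the label $\{F\in\mathcal F:\operatorname{dist}(d_i,F^*)\le\delta_N\}$. For $\ell\subset\mathcal F$, let $U^N_\ell$ be the union of the classes labelled $\ell$, and let $P_\ell=\bigcap_{F\in\ell}F^*$, with $P_\emptyset=\mathbb R^T$.

By Hoffman's bound [11], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So each $d_i$ with label $\ell$ is within $O(\delta_N)$ of the convex cone $P_\ell$. Therefore
$$\operatorname{dist}\big(q(U_\ell^N),P_\ell\big)\to0,\qquad\mu\{\theta\in U^N_\ell:F_\theta\notin\ell\}\to0 .$$

Along a further subsequence, the indicators of the sets $U^N_\ell$ converge weakly in $L^2$ to functions $h_\ell\ge0$ with sum 1. These satisfy $\int h_\ell\,Sx^*\in P_\ell$ and $\int h_\ell\mathbf 1_{\{F_\theta\notin\ell\}}=0$. Lyapunov's theorem gives a partition $(U_\ell)$ with the same integrals, and this partition is balanced. ∎

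For example, suppose that $x^*_\theta$ is interior to $\mathcal X_\theta$ for a non-null set of players. They have $F^*_\theta=\{0\}$, while any class containing a non-null set of them has a nonzero surcharge. The rate $1/N$ is then optimal.

## 4 Numerical Application

The instance of [12, Sec. 4] has two links, $O$ (off-peak) and $P$ (peak), with $c_O(X)=X$ and $c_P(X)=1+2X$. Player $\theta$ splits a demand $E_\theta$, equal to $\sin\pi\theta$ for $\theta<0.7$ and to $0.3$ otherwise. Her utility is $-\theta\,|x-(0,E_\theta)|^2$, where we restore the minus sign required by concavity. The instance satisfies Asms. 1 and 2, which is all that Sec. 2 needs.

**Proposition 10.** *There is $\theta_0\in(0,0.26)$ such that the WE of this instance is the unique NE of the game with the two coalitions $[0,\theta_0)$ and $[\theta_0,1]$.*

*Proof.* Facing a price spread $p_P-p_O=\delta>0$, player $\theta$ puts $\min\{E_\theta,\delta/(4\theta)\}$ on link $O$. The total demand is $\bar E=0.5954\ldots$, so the equilibrium spread is positive and solves
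$$\delta=1-\bar E+3\psi(\delta),\qquad\psi(\delta)=\int_0^1\Big(E_\theta-\frac\delta{4\theta}\Big)_+d\theta .$$
Put
$$I(s)=\int_{0.3}^{0.7}\Big(\sin\pi\theta-\frac s\theta\Big)d\theta=\frac2\pi\cos(0.3\pi)-s\log\frac73 .$$
Then $\psi(0.9)\ge I(0.225)>0.18$. Moreover, $\theta\sin\pi\theta$ is below $0.25$ on $[0,0.3]$ and above $0.24$ on $[0.3,0.7]$, so $\psi(1)\le I(0.24)+0.3\times0.05<0.19$. Since $\psi$ is nonincreasing, $0.9<\delta<1$.

Define $\theta_0$ by $\int_0^{\theta_0}E_\theta\,d\theta=1-\delta$. Since $\int_0^{0.26}\sin\pi\theta\,d\theta>0.1$, we have $\theta_0<0.26$. For $\theta<\theta_0$,
$$4\theta E_\theta<0.76<2\delta-1<\delta .$$
These players use only link $O$, so their surcharge is $(1-\delta,0)$. It lowers their spread to $2\delta-1$, which they tolerate.

The surcharge of the second class is $(X_O^*-1+\delta,\ 2X^*_P)$. Its two coordinates are equal, because $\delta=1+2X_P^*-X^*_O$. It leaves the spread unchanged, so this class is stable too.

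The costs are affine, so $\mu_0=1$. Lemma 2 with $R=\emptyset$ and (2) show that $\pi_i=p^*+q_i$ at every NE. Best replies are unique for $\theta>0$, hence $\hat x=x^*$. ∎

Numerically, $\delta\approx0.947$ and $\theta_0\approx0.186$. One coalition is not enough, since its surcharge would change the spread faced by the players who use both links.

## Conclusion

The polynomial rates known for the convergence of Nash to Wardrop equilibria are not intrinsic to having $N$ atomic players. For polytopal games with dispersed linear utilities, well-chosen coalitions reach the Wardrop equilibrium exactly, doubly exponentially fast or exponentially fast, and the dominated vertices decide which.

Three questions remain open. When $2\le\kappa<\infty$, we determined the base of the double exponential only in case 4 of Theorem 3. Our lower bounds concern individual profiles and the potential, and the aggregate load alone might be matched with fewer coalitions. Finally, one may ask what can be achieved when the equilibrium prices are known only approximately.

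## References

[1] M. Battifarano, S. Qian. The impact of optimized fleets in transportation networks. *Transportation Science*, 2023. doi:10.1287/trsc.2022.1189.

[2] M. Beckmann, C. B. McGuire, C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[3] R. Cominetti, J. R. Correa, N. E. Stier-Moses. The impact of oligopolistic competition in networks. *Oper. Res.* 57, 2009.

[4] R. Cominetti, M. Scarsini, M. Schröder, N. Stier-Moses. Approximation and convergence of large atomic congestion games. arXiv:2001.02797.

[5] R. Cont, A. Hu. Homogenization and mean-field approximation for multi-player games. arXiv:2502.12389.

[6] R. J. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.* 10, 1965.

[7] A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 1951.

[8] G. Federico, Á. L. López. Optimal asset divestments with homogeneous products. *Int. J. Ind. Organ.* 31, 2013.

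[9] A. Haurie, P. Marcotte. On the relationship between Nash–Cournot and Wardrop equilibria. *Networks* 15, 1985.

[10] A. Hayrapetyan, É. Tardos, T. Wexler. The effect of collusion in congestion games. *STOC*, 2006.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[12] P. Jacquot, C. Wan. Routing game on parallel networks: the convergence of atomic to nonatomic. arXiv:1804.03081.

[13] P. Jacquot, C. Wan. Nonsmooth aggregative games with coupling constraints and infinitely many classes of players. arXiv:1806.06230.

[14] P. Jacquot, C. Wan, O. Beaude, N. Oudjane. Efficient estimation of equilibria in large aggregative games with coupling constraints. arXiv:1911.10571.

[15] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, J. Lygeros. Nash and Wardrop equilibria in aggregative games with coupling constraints. arXiv:1702.08789.

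[16] D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. *Econometrica* 52, 1984.

[17] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33, 1965.

[18] C. Wan. Coalitions in nonatomic network congestion games. *Math. Oper. Res.* 37, 2012. arXiv:1203.5822.
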